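# Nearly Optimal Dominant-Strategy Auctions for Independent Additive Buyers: a Quasi-Polynomial Scheme and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist sells $m$ items to $n$ additive buyers and may use lotteries. Types are independent across buyers, and each buyer's finite distribution is listed explicitly in an input of length $L$. The optimal Bayesian revenue BRev is computable in polynomial time. The optimal dominant-strategy revenue DRev (DSIC + ex-post IR) is the value of a linear program of exponential size, whose dual Zuo [2017] used to characterize when BRev = DRev.

We determine the accuracy at which this program becomes PSPACE-hard.

1. A randomized algorithm running in time $\exp(O(\varepsilon^{-1}\log^2(L/\varepsilon)))$ finds an exactly DSIC and ex-post IR auction with revenue at least $(1-\varepsilon)\mathrm{DRev}$. Both $n$ and $m$ may grow, and a buyer's values may be arbitrarily correlated across items.
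2. For every fixed $\gamma>0$, approximating DRev with relative error $L^{-\gamma}$ is PSPACE-complete. So is distinguishing $\mathrm{DRev}=\mathrm{BRev}$ from $\mathrm{DRev}\le(1-L^{-\gamma})\mathrm{BRev}$, even with at most three types per buyer and values in $\{0,\dots,10\}$.
3. The approximation problem remains PSPACE-complete when all $nm$ values are independent, each has at most two support points, and each buyer has at most three uncertain values.

## 1 Introduction

With one item and independent buyers, dominant strategies cost the seller nothing [Myerson, 1981]. With several items they can cost revenue [Yao, 2017]. Zuo [2017] characterized the absence of this cost by the existence of optimal virtual values that do not depend on the rivals' reports. For i.i.d. values, he related it to the optimality of separate selling. In general the condition refers to an exponentially large program. We ask whether that program can be solved approximately, and whether the condition can be tested approximately.

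The Bayesian program is tractable because it can be written in terms of interim allocations [Cai et al., 2012; Alaei et al., 2012]. Under dominant strategies, constant-factor approximations are known for independent items [Yao, 2015; Cai et al., 2016]. Nearly optimal auctions are known under symmetry or hazard-rate assumptions [Daskalakis and Weinberg, 2012; Cai and Huang, 2013]. Exact optimization is #P-hard for one buyer with a succinctly described prior [Daskalakis et al., 2014]. The closest lower bound is that of Liu et al. [2026], who prove #P-hardness of DRev for many buyers and two items with i.i.d. values.

Our upper and lower bounds meet. For constant $\varepsilon$ the algorithm takes time $L^{O(\log L)}$, and for $\varepsilon=L^{-o(1)}$ it takes time $2^{L^{o(1)}}$. The error $L^{-\gamma}$ in the hardness results therefore cannot be raised to $L^{-o(1)}$, unless all of PSPACE has randomized subexponential algorithms.

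The algorithm starts from a simple observation. Replacing an $\varepsilon$ fraction of the buyers by simulated ones loses an $\varepsilon$ fraction of the revenue, and it makes each buyer's menu close to a low-degree function of her rivals' reports. We then use low-degree approximation as in learning theory [Linial et al., 1993; Blais et al., 2010]. Fitting menus first and repairing their conflicts afterwards is also the plan of Wang et al. [2024].

In the hard instances, optimal Bayesian virtual values are known explicitly. The difficulty lies in breaking their ties consistently across report profiles, a task in which we embed an interactive proof.

**Roadmap.** Section 2 fixes the model, and Section 3 recalls the duality that we need. Section 4 gives the algorithms. Section 5 proves hardness of testing BIC = DSIC, and Section 6 treats fully independent values. Two lemmas are proved in Section 7.

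## 2 Notations

Subscripts refer to buyers and superscripts to items.

### 2.1 Direct Auctions

Buyer $i$ has a type $v_i$ in a finite set $\mathcal V_i\subset\mathbb Q_+^m$, with rational probabilities $\mu_i(t)>0$. Types are independent, with joint law $\mu$. The input lists all types and probabilities in binary, so $L\ge\sum_i(m+1)|\mathcal V_i|$.

An auction assigns to each profile $v\in\prod_i\mathcal V_i$ allocations $x_i^j(v)\ge0$ with $\sum_i x_i^j(v)\le1$, and payments $p_i(v)\ge0$. Utilities and incentive slacks are
$$u_i(v)=v_i\cdot x_i(v)-p_i(v),$$
$$\sigma_i(t,t';v_{-i})=u_i(t,v_{-i})-u_i(t',v_{-i})-(t-t')\cdot x_i(t',v_{-i}).$$
These quantities are expectations over the seller's lottery.

### 2.2 Bayesian and Dominant-Strategy Implementation

An auction is a *dominant-strategy implementation* if all $u_i$ and $\sigma_i$ are nonnegative. It is a *Bayesian implementation* if their expectations over $v_{-i}$ are nonnegative. The respective optimal revenues are DRev and BRev. The latter is computable in time $\mathrm{poly}(L)$ [Cai et al., 2012].

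To *approximate* DRev *with error* $\varepsilon$ is to distinguish $\mathrm{DRev}\ge\theta$ from $\mathrm{DRev}\le(1-\varepsilon)\theta$, given a rational $\theta>0$.

### 2.3 Menus

A *menu* for buyer $i$ is an incentive compatible and individually rational one-buyer auction $(x(t),p(t))_{t\in\mathcal V_i}$. Its revenue is $r=\sum_t\mu_i(t)p(t)$. Her menus form a polytope that contains zero and has a description of polynomial size.

A dominant-strategy implementation is precisely a choice of one menu for each pair $(i,v_{-i})$ such that no item is over-allocated at any profile.

## 3 Dual Programs and Virtual Values

This section is used only for the lower bounds. Our hard instances contain a *reserve buyer*, who has one type and values every item at $R$. We describe the other buyers by their *net values*, meaning their values minus $R$. In these instances, $i$ and $n$ refer only to those other buyers.

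Following Cai et al. [2016] and Zuo [2017], a *flow* for buyer $i$ consists of numbers $\zeta_i(t,t')\ge0$ and $\eta_i(t)\ge0$ with
$$\eta_i(t)+\sum_{t'}\big(\zeta_i(t,t')-\zeta_i(t',t)\big)=\mu_i(t).\tag{1}$$
We specify a flow by its nonzero $\zeta$'s. Define
$$\varphi_i(t)=t-\sum_{t'}\frac{\zeta_i(t',t)}{\mu_i(t)}(t'-t),\qquad \Phi^j(v)=\max\Big\{0,\max_i\varphi_i^j(v_i)\Big\},\qquad U=mR+\mathbb E\sum_j\Phi^j.$$
The $\varphi_i$ are agent-independent net virtual values. By independence, $U$ is computable in polynomial time.

The *loss* of an auction is
$$\Lambda=\mathbb E\sum_j\Big(\Phi^j-\sum_i\varphi_i^jx_i^j\Big)+\sum_i\mathbb E_{v_{-i}}\Big[\sum_t\eta_i(t)u_i(t,v_{-i})+\sum_{t,t'}\zeta_i(t,t')\sigma_i(t,t';v_{-i})\Big].\tag{2}$$

**Lemma 3.1 (Loss Identity).** *Every Bayesian implementation has $\Lambda\ge0$ and revenue at most $U-\Lambda$. The revenue equals $U-\Lambda$ if the reserve buyer buys everything left over at $R$ per unit. In a dominant-strategy implementation, each term of (2) is nonnegative at every profile.*

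This is the usual complementary slackness identity. Like Liu et al. [2026], we use it to control all auctions of small loss. In the auctions we construct, the reserve buyer always buys what is left over.

## 4 Approximation Algorithms

### 4.1 A Quasi-Polynomial Scheme

**Theorem 4.1.** *Given an instance and $0<\varepsilon<1$, a randomized algorithm outputs a description of a dominant-strategy implementation in time $\exp(O(\varepsilon^{-1}\log^2(L/\varepsilon)))$. The auction can be evaluated at any profile within the same time bound. With probability at least $0.99$, its revenue is at least $(1-\varepsilon)\mathrm{DRev}$, and the algorithm also outputs a number in $(1\pm\varepsilon)\mathrm{DRev}$.*

Compute the largest revenue of any single menu. If it is zero, there is nothing to prove. Otherwise scale the values so that it equals 1. Then $\mathrm{DRev}\ge1$.

Represent a menu by the vector $((x(t))_t,r)$, and let $Q_i\subseteq[0,1]^{m|\mathcal V_i|+1}$ be the polytope of these vectors. A *proposal* $P$ assigns to each $(i,v_{-i})$ an arbitrary real vector $P_i(v_{-i})$ of this dimension. Write $x_i^j(P,w)$ for the coordinate of $P_i(w_{-i})$ that belongs to type $w_i$ and item $j$.

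Using $\ell_1$ distance, put
$$\mathrm{pen}(P,w)=\sum_j\Big(\sum_h x_h^j(P,w)-1\Big)^++\sum_h\mathrm{dist}\big(P_h(w_{-h}),Q_h\big),$$
$$\pi_i(v_{-i})=\sum_{t\in\mathcal V_i}\mathrm{pen}\big(P,(t,v_{-i})\big),\qquad G(P)=\mathbb E\sum_i\Big[r(P_i(v_{-i}))-\frac2\varepsilon\,\pi_i(v_{-i})\Big].$$
The sum over $t$ is unweighted. This lets us handle types of exponentially small probability.

**Lemma 4.2 (Repair).** *Every proposal yields a dominant-strategy implementation with revenue at least $G(P)/(1+\varepsilon)$. It can be evaluated using polynomially many evaluations of $P$ and linear programs over single menus.*

*Proof.* Let $F_i(v_{-i})$ be a menu whose vector is nearest to $P_i(v_{-i})$, selected by a fixed rule. If $\pi_i(v_{-i})\le\varepsilon$, offer buyer $i$ the menu $F_i(v_{-i})/(1+\varepsilon)$. Otherwise offer her the zero menu. Her menu depends only on $v_{-i}$, so her incentive and participation constraints hold exactly.

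Suppose that some buyer receives anything at $w$. Then $\mathrm{pen}(P,w)\le\varepsilon$, so the menus $F_h(w_{-h})$ together allocate at most $1+\varepsilon$ of each item. The scaled menus are therefore feasible.

Finally, $r(F_i)\le1$ and $r(F_i)\ge r(P_i)-\pi_i$. Hence $1+\varepsilon$ times the revenue of the offered menu is at least
$$r(F_i)-\mathbf 1[\pi_i>\varepsilon]\ \ge\ r(P_i)-\pi_i-\pi_i/\varepsilon\ \ge\ r(P_i)-2\pi_i/\varepsilon.\qquad∎$$

Say that $P$ has *degree* $d$ if
$$P_i(v_{-i})=\sum_{A\subseteq[n]\setminus\{i\},\ |A|\le d}C_{i,A}(v_A)$$
for tables $C_{i,A}$ with entries in $[-2^d,2^d]$.

**Lemma 4.3 (Low Degree).** *For $d=\lceil\varepsilon^{-1}\ln(8L^2/\varepsilon^2)\rceil$, some proposal of degree $d$ has $G(P)\ge(1-2\varepsilon)\mathrm{DRev}$.*

*Proof.* Take an optimal auction, with menu vectors $F_h^*$. Independently with probability $\varepsilon$, replace each buyer's report by a fresh draw from her prior. Run the auction, but give and charge the replaced buyers nothing.

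The resulting auction is feasible at every profile and earns $(1-\varepsilon)\mathrm{DRev}$. Its menu vectors are $F_h=(1-\varepsilon)TF_h^*$, where $T$ averages over the resampling of the rivals. They lie in $Q_h$ by convexity.

Let $f$ be one coordinate of $F_h^*$, so that $0\le f\le1$. Its Efron–Stein decomposition [O'Donnell, 2014, Chapter 8] is
$$f=\sum_Af_A,\qquad f_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\mathbb E[f\mid v_B].$$
The components are orthogonal, $|f_A|\le2^{|A|}$, and $Tf=\sum_A(1-\varepsilon)^{|A|}f_A$. Obtain $P_h$ from $F_h$ by deleting the terms with $|A|>d$. This gives a proposal of degree $d$ and preserves means.

We claim that the deleted part has $L^2$ norm at most $2(1-\varepsilon)^d$, even after conditioning on any one event $v_i=t$. For $i=h$ this follows from orthogonality. For $i\ne h$, split the deleted terms into two groups.

- The $f_A$ with $i\notin A$ are components of $\mathbb E_{v_i}f$.
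- After substituting $v_i=t$, the $f_A$ with $i\in A$ are components of $f(t,\cdot)-\mathbb E_{v_i}f$.

Both functions are bounded by 1 in absolute value. By orthogonality, each group has norm at most $(1-\varepsilon)^d$, which proves the claim.

Since $F$ is a dominant-strategy implementation,
$$\mathrm{pen}(P,w)\le2\sum_h\|P_h(w_{-h})-F_h(w_{-h})\|_1.$$
There are at most $L$ coordinates in total and at most $L$ pairs $(i,t)$. Thus
$$G(P)\ge(1-\varepsilon)\mathrm{DRev}-\frac{8L^2}{\varepsilon}e^{-\varepsilon d}\ge(1-2\varepsilon)\mathrm{DRev}.\qquad∎$$

*Proof of Theorem 4.1.* A proposal of degree $d$ has $L^{O(d)}$ table entries. As a function of these entries, the integrand of $G$ has absolute value and Lipschitz constant at most $L^{O(d)}$. Apply Hoeffding's inequality and a union bound over a grid of tables. With probability $0.99$, the average over $L^{O(d)}$ sampled profiles is within $\varepsilon$ of $G$ for all proposals of degree $d$ simultaneously.

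Maximizing this average is a linear program of size $L^{O(d)}$. Indeed, positive parts and $\ell_1$ distances enter with a negative sign, and each $Q_i$ is a projection of an explicit polytope.

By Lemma 4.3, the maximizer has $G(P)\ge(1-4\varepsilon)\mathrm{DRev}$. Lemma 4.2 turns it into an auction earning at least $(1-5\varepsilon)\mathrm{DRev}$. The same lemma gives $G\le(1+\varepsilon)\mathrm{DRev}$, so the value of the linear program lies in $(1\pm3\varepsilon)\mathrm{DRev}$. Run the algorithm with $\varepsilon/5$ in place of $\varepsilon$. ∎

### 4.2 Polynomial Space

**Theorem 4.4.** DRev *can be approximated with error $\varepsilon$ in space polynomial in the input length and $1/\varepsilon$.*

Ito [2010] used the same route, through a parallel algorithm for a very large linear program, for no-signaling games.

*Proof.* Give each vertex $\kappa$ of buyer $i$'s menu polytope a weight $\omega(i,v_{-i},\kappa)\ge0$ for each $v_{-i}$. Then DRev is the maximum of $\sum\mu_{-i}(v_{-i})\,r(\kappa)\,\omega(i,v_{-i},\kappa)$ subject to
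$$\sum_\kappa\omega(i,v_{-i},\kappa)\le1,\qquad\sum_{i,\kappa}x_\kappa^j(v_i)\,\omega(i,v_{-i},\kappa)\le1.$$
This is a packing program of size $M=2^{\mathrm{poly}(L)}$. Index vertices by sets of tight constraints. Each coefficient then has polynomial length and is computable in polynomial time.

Luby and Nisan [1993] approximate a packing program within a factor $1+\varepsilon/2$ in parallel time $\mathrm{poly}(\log M,1/\varepsilon)$ on $\mathrm{poly}(M)$ processors. Such a computation can be simulated in space $\mathrm{poly}(\log M,1/\varepsilon)$ [Borodin, 1977]. We recompute coefficients whenever they are needed. ∎

## 5 Testing BIC = DSIC

**Theorem 5.1.** *Fix $\gamma>0$. It is PSPACE-complete to distinguish $\mathrm{DRev}=\mathrm{BRev}$ from $\mathrm{DRev}\le(1-L^{-\gamma})\mathrm{BRev}$ on instances with $\mathrm{BRev}>0$. This holds even if every buyer has at most three types and all values lie in $\{0,\dots,10\}$. Under the same restrictions but without a promised gap, deciding $\mathrm{DRev}=\mathrm{BRev}$ is EXP-complete.*

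The proof passes through an intermediate problem.

**Definition 5.2 (Cube Systems).** A *cube system* $\mathcal S$ has bits $s_1,\dots,s_N$ and variables $y_1,\dots,y_M$, where $M\ge N$. A *literal* is a bit, a variable, or one minus either. The system lists *clauses*
$$\lambda_1+\dots+\lambda_r\ge c,\qquad c\in\{1,2\},\quad 2c\le r\le4,$$
in which literals may repeat.

An *assignment* is a map $y:\{0,1\}^N\to[0,1]^M$. It is a *solution* if at every $s$ it satisfies all clauses and all *links*
$$y_k(s^{k\leftarrow0})\le y_k(s^{k\leftarrow1}),\qquad k\le N.$$
Here $s^{k\leftarrow b}$ is $s$ with bit $k$ set to $b$. The *defect* of an assignment is the total amount by which these inequalities fail, averaged over uniform $s$. Let $\mathrm{def}(\mathcal S)$ be the minimum defect.

**Lemma 5.3 (Hard Cube Systems).** *From a quantified Boolean formula one can construct in polynomial time a cube system with defect $0$ if the formula is false, and defect at least $1/2$ if it is true. Deciding whether an arbitrary cube system has defect $0$ is EXP-hard.*

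**Lemma 5.4 (Embedding).** *From a cube system $\mathcal S$ one can construct in polynomial time an instance with at most three types per buyer and values in $\{0,\dots,10\}$ such that*
$$\mathrm{BRev}-\mathrm{DRev}\ge\mathrm{def}(\mathcal S)/\mathrm{poly}(|\mathcal S|),$$
*and $\mathrm{BRev}=\mathrm{DRev}$ if $\mathrm{def}(\mathcal S)=0$.*

*Proof of Theorem 5.1.* Since $\mathrm{BRev}\le10m$, the lemmas give PSPACE-hardness with an inverse-polynomial relative gap. Add polynomially many worthless items so that $L^{-\gamma}$ is below that gap. Membership follows from Theorem 4.4 with $\theta=\mathrm{BRev}$.

The lemmas also give EXP-hardness of the exact test. It lies in EXP because both revenues are values of linear programs of exponential size. ∎

*Proof of Lemma 5.4.* Take $R=4$. Each buyer has a *private item* $g$ and *claims* some shared items. Her net value for every other item is $-4$. A shared item has at most two claims. Each claim is labelled by a literal, and two labels on the same item sum to 1.

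Certain types are called *auditors*, and each has probability $1/(4n)$. A buyer's other types share the remaining probability equally.

**Checkers.** A checker claims a set $J$ of items. She has one or two *demands* $\sum_{j\in J_h}x^j\ge c$, with $J_h\subseteq J$, a common $c\in\{1,2\}$, and $|J_h|\ge2c$.

Her main type has net value $0$ on $J$ and $1$ on $g$. For each demand she has an auditor with net value $-1$ on $J_h$, $0$ on $J\setminus J_h$, and $1+c$ on $g$. We take $\zeta=0$, so her virtual values are her net values.

**Registers.** Each bit $k$ has a register. She claims items $a,b,e,f$, with labels $y_k$, $1-y_k$, $s_k$, $1-s_k$ respectively. Her types are $t^1$, $t^0$ and an auditor $t^*$. We take $\zeta(t^1,t^0)=\mu(t^1)$, so only the virtual values of $t^0$ differ from its net values.

| | $a$ | $b$ | $e$ | $f$ | $g$ |
|---|---|---|---|---|---|
| $t^1$ | 0 | −2 | 1 | −2 | 5 |
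| $t^0$ | −1 | −1 | 0 | −1 | 3 |
| $t^*$ | −1 | −1 | 0 | −4 | 6 |
| $\varphi(t^0)$ | −2 | 0 | −1 | 0 | 1 |

**Wiring.** A *port* for a literal $\lambda$ is a claim with label $\lambda$ that is available to be assigned to a buyer. For each variable $y$, create an item with one port for $y$ and one for $1-y$. The second claims on register $k$'s items $e$ and $f$ are ports for $1-s_k$ and $s_k$. Each literal now has one *root port*.

A *splitter* for $\lambda$ is a checker who takes a port for $\lambda$, on an item $j$, and claims two new items $j',j''$ with label $1-\lambda$. Her demands are
$$x^j+x^{j'}\ge1,\qquad x^j+x^{j''}\ge1.$$
The second claims on $j'$ and $j''$ are new ports for $\lambda$.

Attach a splitter to every root port, and add more until there are enough ports for the following two uses.

- For each clause, a checker takes one port per occurrence of a literal. She demands that her shares sum to at least $c$.
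- Register $k$ takes ports for $y_k$ and $1-y_k$. These determine her items $a$ and $b$.

The only positive virtual values are those of buyers for their private items and that of $t^1$ for $e$. All of them are at least 1.

**A solution gives DRev = U.** At any profile, set $s_k=1$ if register $k$ reports $t^1$, and $s_k=0$ otherwise. Every buyer receives her private item, and auditors receive nothing else. A checker's main type receives the values of her labels at $s$.

For register $k$, write $y^0=y_k(s^{k\leftarrow0})$ and $y^1=y_k(s^{k\leftarrow1})$. She receives
$$x(t^1)=(y^1,0,1,0,1),\qquad x(t^0)=(0,1-y^0,0,1,1).$$
Nobody receives more than her label, so the allocation is feasible. Set payments so that $t^1$ has utility $y^0$ and every other type has utility zero. These payments are nonnegative.

A checker's auditor obtains $c-\sum_{j\in J_h}x^j\le0$ by reporting the main type. Reporting an auditor gives a checker utility $0$ or $-c$. A register's utilities from lying are:

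| $t^1\to t^0$ | $t^1\to t^*$ | $t^0\to t^1$ | $t^0\to t^*$ | $t^*\to t^1$ | $t^*\to t^0$ |
|---|---|---|---|---|---|
| $y^0$ | $-1$ | $y^0-y^1-3$ | $-3$ | $y^0-y^1$ | $0$ |

The link gives $y^0\le y^1$, so this is a dominant-strategy implementation. Every term of (2) vanishes, and the revenue is $U$.

**BRev = U for every system.** Use the same auction with every label replaced by $1/2$, except on the items $e$ and $f$. On those items treat the register as before, and give what she leaves to the adjacent splitter if that splitter reports her main type.

The splitter's expected share of such an item is at least $1/2$. Since $|J_h|\ge2c$, all demands hold in expectation. Registers have $y^0=y^1=1/2$. We obtain a Bayesian implementation with zero loss.

**Small loss gives small defect.** Take a dominant-strategy implementation with loss $\Lambda$. Let $v(s)$ be the profile without auditors in which the registers spell $s$. Its probability is at least $2^{-N-1}$.

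Call a nonnegative function of $s$ *small* if its mean is at most $\mathrm{poly}(|\mathcal S|)\Lambda$. Substituting $s^{k\leftarrow0}$ or $s^{k\leftarrow1}$ for $s$ at most doubles such a mean. By (2), the following are small:

- the utility of any auditor of buyer $i$ against $v(s)_{-i}$;
- the part of a private item withheld from its owner at $v(s)$;
- for a register of type $t^1$ at $v(s)$, the part of $e$ withheld from her and the part of $f$ given to her.

Let $u^*$ denote the utility of the relevant auditor. For a checker whose main type receives $x$, incentive compatibility and participation give
$$c-\sum_{j\in J_h}x^j\le u^*+c(1-x^g).\tag{3}$$

For a register, let $X=x(t^1)$ and $Y=x(t^0)$ against the same rivals. The deviation $t^*\to t^0$ gives $u^*\ge3(Y^g-Y^f)$, so
$$1-Y^f\le u^*+(1-Y^g).\tag{4}$$
The deviations $t^*\to t^1$ and $t^1\to t^0$ give $u^*\ge(t^1-t^0)\cdot Y+(t^*-t^1)\cdot X$. Substituting the values from the table yields
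$$1-X^a-Y^b\le u^*+2(1-Y^g)+(1-X^g)+2X^f.\tag{5}$$
The right sides of (3)–(5) are small.

For each variable $y$, define $y(s)$ as the share received at $v(s)$ through its root port. We claim that the holder of any port for $\lambda$ receives at most $\lambda(s)$ plus a small error.

For root ports of variables and their complements, this is feasibility. For root ports of bit literals, it follows from the third item above and from (4). If the claim holds for a splitter's input, then (3) shows that she takes at least $1-\lambda(s)$ of each new item, up to a small error. So the claim holds for her two new ports. Errors only add along a chain of splitters, and hence remain small.

Now (3) shows that each clause has small violation. By (5),
$$y_k(s^{k\leftarrow1})+1-y_k(s^{k\leftarrow0})\ge1-\text{(a small error)},$$
so each link has small violation too. Thus $\mathrm{def}(\mathcal S)\le\mathrm{poly}(|\mathcal S|)\Lambda$. For an optimal auction, Lemma 3.1 gives $\Lambda\le U-\mathrm{DRev}=\mathrm{BRev}-\mathrm{DRev}$. ∎

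## 6 The Fully Independent Setting

Auditors use correlation across items. The hardness of approximation does not depend on it.

**Theorem 6.1.** *For every fixed $\gamma>0$, approximating* DRev *with error $L^{-\gamma}$ is PSPACE-complete even if all $nm$ values are independent, each is supported on at most two points of $[0,3]$, and each buyer has at most three nonconstant values.*

*Proof.* Membership is Theorem 4.4. For hardness, take a system $\mathcal S$ constructed from a formula by Lemma 5.3.

**From clauses to equations.** Replace each clause $\sum_{h\le r}\lambda_h\ge c$ by the equations
$$(r-c)w_h+\lambda_h=1\quad(1\le h\le r),\qquad w_0+w_1+\dots+w_r=1,$$
in new variables $w_h\in[0,1]$. Read $(r-c)w_h$ as $r-c$ occurrences of $w_h$.

Next, for every bit or variable $z$, add a nonempty chain of new variables with equations
$$z+z^{(1)}=1,\qquad z^{(1)}+z^{(2)}=1,\qquad\dots$$
In the clause equations, replace the occurrences of $z$ by distinct even-numbered copies, and those of $1-z$ by distinct odd-numbered copies. Keep the links.

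Every equation now says that a sum of distinct symbols is 1. Each variable occurs in one, two or three equations. For $k\le N$, the symbols $s_k$ and $y_k$ each occur once, in different equations.

Solutions of $\mathcal S$ extend to solutions of the new system. Conversely, suppose that the new equations and links have mean total error $E$. Adding errors along the chains gives $\mathrm{def}(\mathcal S)\le\mathrm{poly}(|\mathcal S|)E$.

**The instance.** Create one item per equation, and take $R=1$. Unspecified net values are $-1$. Let $0<\rho\le1/(8n)$, to be fixed below. A *coin* is an independent $\{0,1\}$ variable that is *up*, meaning equal to 1, with probability $\rho/(1+\rho)$. Put $\ell_K=\rho+(K+1)\rho^2/2$.

Each variable other than $y_1,\dots,y_N$ has a buyer, called an *equalizer*. On the $K\le3$ items whose equations contain her variable, she has net values $\ell_K+h^j$, where the $h^j$ are coins. Identify her type with $h$. Let $e_j$ denote the unit vectors, and let $\mu_0$ be the probability of $h=0$. Take
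$$\zeta(e_j+e_{j'},e_j)=\mu_0\rho^2/2\quad(j\ne j'),\qquad\zeta(e_j,0)=\mu_0\big(\rho+(K-1)\rho^2/2\big).$$
Then $\eta$ vanishes on types with one or two coins up, and is positive on the others. Moreover,
$$\varphi^j(0)=\rho^2,\qquad\varphi^{j'}(e_j)=\ell_K-\rho/2\ge\rho/2\quad(j'\ne j).$$
Her other virtual values equal her net values.

Each bit $k$ has a *register* with type $(s_k,h)$, where $s_k$ is a fair bit and $h$ is a coin. On the item $f$ whose equation contains $s_k$, her net value is $-1$ if $s_k=0$ and $2\rho^2$ if $s_k=1$. On the item $a$ whose equation contains $y_k$, it is $\ell_1+h$. Take $\zeta((s_k,1),(s_k,0))=\mu(s_k,1)$. Then $\varphi^a(s_k,0)=\rho^2$, and her other virtual values equal her net values.

A buyer is *quiet* if none of her coins is up. A quiet buyer's virtual values are at most $2\rho^2\le\rho/4$.

**A solution gives loss of order $\rho^3$.** Let $s$ be the reported bits. If all rivals of a buyer are quiet, treat her as follows.

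- An equalizer whose variable has value $y$ at $s$ receives, if quiet, a share $y$ of each of her items and utility $0$. Otherwise she receives all her items and utility $|h|-1+y$, where $|h|$ counts her coins that are up.
- A register receives a share $s_k$ of $f$. She receives $y_k(s)$ of $a$ if $h=0$, and all of $a$ if $h=1$. Her utility is $h\,y_k(s)$.

An equalizer chooses between utilities $|h|y$ and $|h|-1+y$, so truth is optimal. A register who reports bit $b$ gains at most $h\,y_k(s^{k\leftarrow b})$ from item $a$. Understating her bit does not help, by the link. Overstating it costs her more than 1 on item $f$.

If some rival is not quiet, the buyer receives exactly those items on which her coin is up and no lower-numbered buyer's coin is up. She pays their full value. This amounts to posting her highest possible value as the price of each available item, so it is truthful.

Payments are nonnegative. If everyone is quiet, feasibility follows from the equations. If exactly one buyer is not quiet, the others receive nothing. If several are not quiet, the priority rule applies to everyone.

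Every constraint carrying flow is tight. The terms $\eta u$ vanish except when a buyer has three coins up, and they total at most $3n\rho^3$. For the allocation terms in (2) there are three cases.

- If no coin is up, every item goes entirely to buyers with maximal virtual value. The loss is zero.
- Exactly one coin is up with probability at most $3n\rho$. Its owner receives every item with $\Phi^j>2\rho^2$ and has the maximal virtual value there. The loss per item is at most $2\rho^2$.
- At least two coins are up with probability at most $9n^2\rho^2$. An item with a coin up goes to a buyer with virtual value at least 1, while $\Phi^j\le1+2\rho$. Every other item has $\Phi^j\le2\rho$. The loss per item is at most $2\rho$.

We also used that nothing is allocated at a negative virtual value. Summing these bounds gives
$$\mathrm{def}(\mathcal S)=0\quad\Longrightarrow\quad\mathrm{DRev}\ge U-27n^2m\rho^3.\tag{6}$$

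**Large defect forces loss of order $\rho^2$.** Take any dominant-strategy implementation. The profile $v(s)$ with bits $s$ and all buyers quiet has probability at least $2^{-N-1}$. Now call a nonnegative function small if its mean is at most $\mathrm{poly}(|\mathcal S|)\Lambda/\rho^2$, with a polynomial independent of $\rho$.

At $v(s)$, all virtual values lie in $\{-1,\rho^2,2\rho^2\}$, and every $\Phi^j$ is at least $\rho^2$. By (2), the part of an item not given to buyers with maximal virtual value is small. Consequently, up to small errors, each register receives $s_k$ of her item $f$, and the shares of the buyers in each equation sum to 1.

Fix an equalizer facing $v(s)_{-i}$, and two of her items $j\ne j'$. Then
$$u(e_j+e_{j'})\ge u(0)+x^j(0)+x^{j'}(e_j),$$
$$u(e_j+e_{j'})=u(0)+x^{j'}(0)+x^j(e_{j'})+\sigma(e_{j'},0)+\sigma(e_j+e_{j'},e_{j'}).$$
Therefore
$$x^j(0)-x^{j'}(0)\le\sigma(e_{j'},0)+\sigma(e_j+e_{j'},e_{j'})+\big(1-x^{j'}(e_j)\big).$$
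The two slacks have weight at least $\mu(v(s))\rho^2/2$ in (2). The last term concerns a profile of probability $\rho\,\mu(v(s))$. There her virtual value for $j'$ exceeds both zero and every rival's by at least $\rho/4$. All three terms are thus small, and her shares at $v(s)$ agree up to small errors.

For a register, $u(1,1)\ge x^a(0,0)$. Hence
$$x^a(0,0)-x^a(1,0)\le u(1,0)+\sigma((1,1),(1,0)),$$
and the right side is small by (2).

Assign to each equalizer's variable her share of her first item at $v(s)$. Assign to $y_k$ register $k$'s share of $a$. We have shown that all equations and links have small error. So there is an explicit polynomial $B=B(|\mathcal S|)\ge1$, independent of $\rho$, such that
$$\mathrm{def}(\mathcal S)\ge1/2\quad\Longrightarrow\quad\mathrm{DRev}\le U-\rho^2/B.\tag{7}$$

Choose $\rho=1/(54n^2mB)$ and $\theta=U-\rho^2/(2B)$. Since $U\le3m$, (6) and (7) give an inverse-polynomial relative gap. Pad with worthless items as before. ∎

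## 7 Missing Proofs

*Proof of Lemma 3.1.* Fix $i$ and $v_{-i}$. Multiply (1) by $u_i(t,v_{-i})$, sum over $t$, and substitute the definition of $\sigma_i$. This gives
$$\sum_t\mu_i(t)u_i(t)=\sum_t\eta_i(t)u_i(t)+\sum_{t,t'}\zeta_i(t,t')\sigma_i(t,t')+\sum_t\mu_i(t)\big(t-\varphi_i(t)\big)\cdot x_i(t).$$
A buyer of net type $t$ pays $(R\mathbf 1+t)\cdot x_i-u_i$. The reserve buyer pays, in expectation, at most $R$ per unit left over. Summing expected payments gives the bound and its equality case. The sign assertions follow from feasibility and the implementation constraints. ∎

*Proof of Lemma 5.3.* A *program* has an explicitly listed set of control states and a tape of bits. Each state carries one instruction:

- accept or reject;
- let a controller *choose* between two successor states;
- move to one of two successors at *random*, with equal probabilities;
- *test* a specified tape bit and branch on it;
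- *flip* a specified tape bit and move on.

Let $V(q,s)$ be the highest acceptance probability that the controller can achieve from state $q$ and tape $s$. The initial state is $q_0$.

**Step 1: a program whose tape stays uniform.** We use Shen's [1992] version of Shamir's [1992] protocol. We may assume that the formula is prenex, has $\ell$ variables, and has a CNF matrix with at most three literals per clause and at most three occurrences per variable. To bound the occurrences, replace them by innermost existential copies, tied to the original variable by a cycle of implications.

Let $T=\ell(\ell+1)$, and let $\mathbb F$ be a field of characteristic two with $6T\le|\mathbb F|<12T$. Arithmetize the matrix as
$$f_0=\prod_C\Big(1-\prod_{\lambda\in C}(1-\lambda)\Big).$$
For a variable $\xi_i$, consider the operators
$$\mathsf L_if=(1-\xi_i)f|_0+\xi_if|_1,\qquad\forall_if=f|_0\,f|_1,\qquad\exists_if=1-(1-f|_0)(1-f|_1),$$
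where $f|_b$ substitutes $\xi_i=b$. For $i=\ell,\dots,1$, apply $\mathsf L_1,\dots,\mathsf L_\ell$ and then the $i$-th quantifier. This produces $f_1,\dots,f_T$. All these polynomials have degree at most 3 in each variable, and $f_T$ is the constant truth value of the formula.

The tape holds a point $\xi\in\mathbb F^\ell$. The control state holds a claim about $f_t(\xi)$, initially that $f_T(\xi)=1$. For $t=T,\dots,1$, suppose that operator $t$ acts on $\xi_i$. The program does the following.

1. The controller chooses a univariate polynomial $g$ of degree at most 3.
2. The program reads $\xi_i$. It rejects unless the operator, applied to $g$ and evaluated at $\xi_i$, gives the claimed value.
3. It flips each bit of $\xi_i$ with probability $1/2$, reads the result, and adopts the claim $f_{t-1}(\xi)=g(\xi_i)$.

Finally it evaluates $f_0(\xi)$ clause by clause, and accepts if the claim is correct. The control stores a step counter and a constant number of field elements, so there are polynomially many states.

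If the formula is true, the controller always wins by supplying the correct restrictions of the $f_{t-1}$. If a claim is false, any $g$ that passes the check differs from the correct restriction. The next claim is then correct with probability at most $3/|\mathbb F|$. For a false formula, therefore, $V(q_0,s)\le1/2$ for every $s$.

Start from a uniform tape, and draw all random choices in advance. The tape after any given number of potential flips is uniform and does not depend on the controller. A state determines that number and is visited at most once. With $N$ denoting the tape length, it follows that
$$\Pr[\text{the run visits }(q,s)]\le2^{-N}.\tag{8}$$

**Step 2: replacing flips by turns.** Give each flip state $q$ two new tape bits $\alpha_q,\beta_q$. Represent old bit $k$ by the parity of $s_k$ and all new bits whose states flip $k$. Replace each test by a sequence of tests computing that parity. Replace the flip at $q$ by a *turn* of $(\alpha_q,\beta_q)$, meaning one move along the cycle
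$$00\to10\to11\to01\to00.$$
Each move changes the parity, so acceptance values are preserved.

A turn maps the representations of one old tape bijectively onto those of the next. Start from a uniform new tape, and let the controller follow a strategy for the old program. Conditional on the old run, the new tape is then always uniform among the representations of the current old tape. Thus (8) still holds, with the new $N$.

**Step 3: the cube system.** Its bits are the tape bits. Besides their linked variables, it has a variable $z_q$ for each state. Write $q',q''$ for the successors of $q$, and impose:

| State | Constraints |
|---|---|
| accept | $z_q\ge s_1$ and $z_q\ge1-s_1$ |
| choose | $z_q\ge z_{q'}$ and $z_q\ge z_{q''}$ |
| random | $2z_q\ge z_{q'}+z_{q''}$ |
| test $k$, going to $q'$ on 0 | $z_q\ge z_{q'}-s_k$ and $z_q\ge z_{q''}-(1-s_k)$ |
| $q_0$, in addition | $2(1-z_{q_0})\ge1$ |

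Each of these can be rearranged into a clause.

For a turn at $q$, let $a$ and $b$ be the variables linked to $\alpha_q$ and $\beta_q$. Associate with the four moves, in the order displayed, the literals
$$w=1-a,\qquad1-b,\qquad a,\qquad b.$$
The links say precisely that each $w$ does not increase along its move. Require $z_q\ge w$ when $(\alpha_q,\beta_q)$ is the start of the move, and $w\ge z_{q'}$ when it is the end. Each conditional requirement is a clause with four literals and $c=1$: add the two bit literals that vanish under the condition.

Suppose that the formula is false. Set $z_q(s)=V(q,s)$. For a turn at $q$ starting from $s$, give $w$ the value $V(q,s)$ at both ends. This is consistent because the two moves using $a$ have disjoint endpoints, as do the two using $b$. Set unused variables to zero. The result is a solution.

Suppose that the formula is true, and take any assignment. Follow the winning strategy from a uniform tape. At each configuration $(q,s)$, the value $z_q(s)$ is at least the expected value at the next configuration, minus the violations of the constraints used in that step. At acceptance it is at least 1 minus a violation.

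Each pair of a constraint and a point of the cube is charged to at most one configuration. For turns, this uses that a turn is a bijection. Let $D$ be the defect excluding the additional clause at $q_0$. Summing along the run and applying (8) gives
$$\mathbb E_s\,z_{q_0}(s)\ge1-D.$$
The additional clause has mean violation at least $\mathbb E_s\,z_{q_0}(s)-1/2$. The total defect is therefore at least $1/2$.

**Step 4: the exact problem.** Every language in EXP is decided by an alternating polynomial-space machine [Chandra et al., 1981]. Write such a machine, with its input fixed, as a program that first clears its tape. Head positions are kept in the control state. Existential steps are choices, and universal steps receive the clause $z_q\ge z_{q'}+z_{q''}-1$. Apply the constructions of Steps 2 and 3.

If the machine rejects, the indicator of accepting configurations extends to a solution as above. If it accepts, induction on an accepting computation tree forces $z_{q_0}=1$ in any solution. This contradicts $z_{q_0}\le1/2$. Since EXP is closed under complement, deciding whether the defect is zero is EXP-hard. ∎

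## 8 Future Work

Our reductions use a growing number of items, and we have not settled the complexity of inverse-polynomial approximation when that number is fixed. Theorem 6.1 shows that BRev − DRev is hard to estimate for independent, non-identical values. It does not show that testing whether this difference is zero is hard in that setting, so a simple characterization there remains possible.
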